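# Sharp Sign Conditions and Product-Stable Multiplier Rules for Nonsmooth Mathematical Programs with Equilibrium Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask which restrictions on multipliers are necessary for optimality when the objective function is only locally Lipschitz. All spaces are finite dimensional, the objective enters through its limiting subdifferential, and the restrictions are given by closed cones. We first show that the enhanced Fritz John conditions of Mordukhovich type for mathematical programs with equilibrium constraints can be sharpened at any one prescribed biactive pair. We then show that they cannot be sharpened at two pairs simultaneously, even for piecewise linear objectives under the linear independence constraint qualification for these programs. We list all pairwise sign conditions that are necessary under this qualification. Finally, we prove a converse of the Mordukhovich multiplier rule for an arbitrary closed set. A cone gives a valid rule on two independent copies of the set if and only if it contains, up to sign, all normals to a nonempty closed subset of a tangent set. For smooth constraints, this identifies the weakest constraint qualification for Lipschitz objectives that is inherited when the constraint system is duplicated.

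**Keywords** Mathematical program with equilibrium constraints · Mordukhovich stationarity · Enhanced Fritz John conditions · Limiting normal cone · Constraint qualification

## 1 Introduction

The Mathematical Program with Equilibrium Constraints (MPEC) has several competing first order optimality conditions; see [1–3]. Strong, Mordukhovich and Clarke (S, M and C) stationarity differ only in the planar cone that must contain the two multipliers of a biactive complementarity pair. A smaller cone rejects more nonoptimal points, so one wants to know how small these cones can be.

For smooth data, S-stationarity is necessary under the MPEC linear independence constraint qualification (MPEC-LICQ). Ye and Zhang [4] observed that this fails once the objective is nonsmooth. Building on [5, 6], they proved an enhanced M-stationary condition for Lipschitz problems instead. Their example leaves open everything between S and M, and for smooth problems there is room in between. Harder [7] showed, under a Guignard-type qualification, that one negative half-axis can be removed from the M-cone at all biactive pairs at once. Other refinements for smooth data are given in [8, 9].

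We settle the question for Lipschitz objectives, the limiting subdifferential and closed cones. Under the assumptions of [4], a cone of Harder's type can be imposed at any one biactive pair. It cannot be imposed at two. More precisely, a choice of cones is necessary under MPEC-LICQ iff each cone contains the nonnegative quadrant and a nonpositive ray, and all but at most one contain the M-cone or the multiplier half-plane of a branch.

The obstruction at two pairs is an instance of a general fact. For smooth objectives, the cones that give a multiplier rule on a set are determined by its regular normal cone. This is the content of the Gould–Tolle theorem [10]; see also [11, Theorem 6.11]. For Lipschitz objectives the limiting normal cone always gives a rule. The classical results on its minimality [12, 13] assume a system of axioms that includes robustness, and smaller nonrobust cones have been studied in [8, 14]. Our main theorem concerns one closed set, one point and one closed cone. It says that the cone gives a rule on two independent copies of the set exactly when that rule follows from the Mordukhovich rule on a subset of a tangent set. The proof successively removes points with forbidden normals, an idea that is used to characterize approachable sets in repeated games [15, 16]. Here the removal is carried out at all scales and is converted into a Lipschitz objective.

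Two consequences follow. First, among conic conditions that imply C-stationarity and remain valid on two copies of the complementarity set, M-stationarity is the strongest, even if the multipliers of different pairs may be coupled. For semidefinite and second-order cone complementarity, the same role is played by the limiting normal cone to the tangent cone. Second, for smooth constraints we obtain the weakest constraint qualification for Lipschitz objectives that is inherited under duplication. This is a different extremal property from that of asymptotic regularity [17], which concerns the passage from approximate to exact stationarity.

Section 2 contains the sharpened enhanced conditions and the classification of sign conditions. The theorem for closed sets is proved in Sect. 3 and applied in Sect. 4. Section 5 concludes the paper.

## 2 Sharp Stationary Conditions

We work with the problem

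$$
\begin{aligned}
\text{(MPEC)}\quad \min_{x\in\mathcal X}\ f(x)\quad \text{s.t.}\quad & h_i(x)=0,\ i=1,\dots,p,\qquad g_j(x)\le 0,\ j=1,\dots,q,\\
&(G_l(x),H_l(x))\in\Omega,\ l=1,\dots,m,
\end{aligned}
$$

where $\Omega:=\{(a,b)\in\mathbb R^2_+ \mid ab=0\}$. As in [4], $f,h_i,g_j$ are locally Lipschitz, $G_l,H_l$ are $C^1$, and $\mathcal X\subset\mathbb R^n$ is closed. A pair $l$ is biactive at a feasible point $x^*$ iff $G_l(x^*)=H_l(x^*)=0$. When $\mathcal X=\mathbb R^n$ and $h,g$ are $C^1$, MPEC-LICQ means that the gradients of those $h_i,g_j,G_l,H_l$ that vanish at $x^*$ are linearly independent.

We write $\partial^F,\mathcal N^F$ for the regular (Fréchet) subdifferential and normal cone, and $\partial,\mathcal N$ for the limiting ones [11, 13]. The Euclidean distance to a set $A$ is $\operatorname{dist}_A$, and $a^+:=\max\{a,0\}$. Cones contain the origin and need not be convex. Sets converge in the Painlevé–Kuratowski sense.

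**Definition 2.1** Let $\mathbf K=(K_1,\dots,K_m)$ be closed cones in $\mathbb R^2$ and let $x^*$ be feasible. Consider the following conditions on $(\alpha,\lambda,\mu,\gamma,\nu)$:

(i) $0\in\alpha\partial f(x^*)+\sum_i\partial(\lambda_ih_i)(x^*)+\sum_j\mu_j\partial g_j(x^*)-\sum_l[\gamma_l\nabla G_l(x^*)+\nu_l\nabla H_l(x^*)]+\mathcal N_{\mathcal X}(x^*)$;

(ii) $\alpha\ge0$, $\mu\ge0$, and $\mu_jg_j(x^*)=\gamma_lG_l(x^*)=\nu_lH_l(x^*)=0$ for all $j,l$;

(iii) $(\gamma_l,\nu_l)\in K_l$ for every biactive $l$;

(iv) if $(\lambda,\mu,\gamma,\nu)\ne0$, then there are $x^k\in\mathcal X$ with $x^k\to x^*$ and $f(x^k)<f(x^*)$ such that each of
$$\lambda_ih_i(x^k),\qquad \mu_jg_j(x^k),\qquad -\gamma_lG_l(x^k),\qquad -\nu_lH_l(x^k)$$
is positive whenever its multiplier is nonzero.

We call $x^*$ *$\mathbf K$-stationary* iff (i)–(iii) can be satisfied with $\alpha=1$.

The cones that matter are

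$$
S:=\mathbb R^2_+,\qquad M:=S\cup\{\gamma\nu=0\},\qquad B_G:=\{\gamma\ge0\},\qquad B_H:=\{\nu\ge0\},
$$

and the cones of Harder's type

$$
S_e:=S\cup\{-te\mid t\ge0\},\qquad e\in\mathbb R^2_+\setminus\{0\}.
$$

Note that $S_{(1,0)}$ and $S_{(0,1)}$ are proper subsets of $M$.

By [4, Theorem 2.1], every local minimizer has a nonzero vector $(\alpha,\lambda,\mu,\gamma,\nu)$ that satisfies (i)–(iv) with all $K_l=M$. We begin by improving this result.

**Theorem 2.1** *Let $x^*$ be a local minimizer of (MPEC), let $l_0$ be biactive, and let $e\in\mathbb R^2_+\setminus\{0\}$. Then some nonzero vector $(\alpha,\lambda,\mu,\gamma,\nu)$ satisfies (i)–(iv) with $K_{l_0}=S_e$ and $K_l=M$ for $l\ne l_0$.*

*Proof* Let $l_0=1$ and $\tilde f:=f+\|\cdot-x^*\|^2$. Fix a closed ball around $x^*$ on which $x^*$ is optimal. Choose $e^k\to e$ with positive components, and put $s_k:=\min\{e^k_1,e^k_2\}/k$. Let $u^k$ minimize $\tilde f$ on the ball subject to the constraints of (MPEC), with the first pair replaced by

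$$
G_1\ge0,\qquad H_1\ge0,\qquad e_1^kG_1+e_2^kH_1\le s_k. \tag{1}
$$

Then $\tilde f(u^k)\le f(x^*)$, and every cluster point of $\{u^k\}$ is feasible for (MPEC). Hence $u^k\to x^*$.

Suppose that $u^k=x^*$ for some $k$. The last inequality in (1) is inactive at $x^*$. Applying [4, Theorem 2.1] to the modified problem gives the assertion with $(\gamma_1,\nu_1)\in S$, because $f\le\tilde f$ and $\partial\tilde f(x^*)=\partial f(x^*)$.

Otherwise $f(u^k)<f(x^*)$ for all $k$. Then $u^k$ is infeasible for (MPEC), which forces $G_1(u^k)>0$ and $H_1(u^k)>0$. Only the last inequality in (1) can be active. For large $k$, apply [4, Theorem 2.1] to the modified problem at $u^k$. Let $\theta_k\ge0$ be the multiplier of that inequality, put $(\gamma_1^k,\nu_1^k):=-\theta_ke^k$, and normalize $(\alpha^k,\lambda^k,\mu^k,\gamma^k,\nu^k)$ to length one.

From the sequence provided by (iv) at $u^k$, select a point $x^k$ so close to $u^k$ that

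$$
\|x^k-u^k\|<1/k,\qquad f(x^k)<f(x^*),\qquad G_1(x^k)>0,\qquad H_1(x^k)>0.
$$

If all constraint multipliers vanish, take $x^k=u^k$.

Pass to a subsequence along which the multipliers converge. The limit is nonzero and satisfies (ii). It satisfies (i), since the subdifferentials are locally bounded and they and $\mathcal N_{\mathcal X}$ have closed graphs. For $l\ne1$ we have $(\gamma_l^k,\nu_l^k)\in M$, whether or not $l$ is biactive at $u^k$. Also $(\gamma_1,\nu_1)\in-\mathbb R_+e$. This gives (iii). A nonzero limiting multiplier has the sign of its approximations for large $k$, so a tail of $\{x^k\}$ gives (iv). □

If $e=(1,0)$ or $e=(0,1)$, then the MPEC generalized quasi-normality of [4, Definition 2.2] excludes $\alpha=0$. The resulting condition is strictly stronger than enhanced M-stationarity. For instance, in the problem of minimizing $-y$ over $(x,y)\in\Omega$, the origin is enhanced M-stationary, but its multiplier $(0,-1)$ is not in $S_{(1,0)}$.

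To show that Theorem 2.1 does not extend to two pairs, we need three lemmas. The first is standard.

**Lemma 2.1**

(a) *Let continuous functions $f_k$ converge to $f$ uniformly near $x$, and let $\xi\in\partial^Ff(x)$. Then there are $x_k\to x$ and $\xi_k\to\xi$ with $\xi_k\in\partial^Ff_k(x_k)$ for large $k$.*

(b) *Let closed sets $A_k$ converge to $A$, and let $\xi\in\mathcal N^F_A(a)$. Then there are $a_k\to a$ and $\xi_k\to\xi$ with $a_k\in A_k$ and $\xi_k\in\mathcal N^F_{A_k}(a_k)$ for large $k$.*

*Proof* By [11, Proposition 8.5], there is a $C^1$ function $\varphi$ with $\nabla\varphi(x)=\xi$ such that $f-\varphi$ has a strict local minimum at $x$. The minimizers of $f_k-\varphi$ on a small closed ball converge to $x$, which proves (a). For (b), use [11, Theorem 6.11] in the same way. □

**Definition 2.2** Let $C\subset\mathbb R^d$ be closed with $0\in C$, and let $K\subset\mathbb R^d$ be a closed cone. Let $\rho\ge0$ be a Lipschitz function that vanishes on $C$. A *barrier* for $(C,K,\rho)$ is a function $\Theta$, Lipschitz near the origin of $\mathbb R^d\times\mathbb R$, such that for some $c>0$ and all $(z,r)$ near the origin:

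(B1) $\Theta(z,0)\ge\Theta(0,0)=0$ if $z\in C$;

(B2) $\operatorname{dist}_K(\xi)\ge c$ if $r>0$, $\rho(z)\le r$ and $\xi\in\partial^F\Theta(\cdot,r)(z)$.

A single barrier is not an objective function, because it depends on the extra parameter $r$. With two blocks of variables, each block can supply the parameter for the other.

**Lemma 2.2** *Let $\Theta_i$ be a barrier for $(C_i,K_i,\rho_i)$, $i=1,2$. Choose $L$ so large that*

$$
\Phi(z_1,z_2,r):=\Theta_1(z_1,r)+\Theta_2(z_2,r)-Lr
$$

*is nonincreasing in $r$ near the origin, and put*

$$
f(z_1,z_2):=\Phi\big(z_1,z_2,\max\{\rho_1(z_1),\rho_2(z_2)\}\big). \tag{2}
$$

*Then $f$ is Lipschitz near $0$, it has a local minimum on $C_1\times C_2$ at $0$, and $\partial f(0)\cap(K_1\times K_2)=\emptyset$.*

*Proof* The first assertion is clear, and the second follows from (B1). For small $\eta>0$, define $f_\eta$ by adding $\eta$ to the maximum in (2). Let $(\xi_1,\xi_2)\in\partial^Ff_\eta(z_1,z_2)$ with $(z_1,z_2)$ near $0$.

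Suppose that $\rho_1(z_1)\ge\rho_2(z_2)$, and put $r:=\rho_1(z_1)+\eta$. Since $\Phi$ is nonincreasing in its last argument,

$$
f_\eta(z_1,z_2')\le\Phi(z_1,z_2',r)
$$

for all $z_2'$ near $z_2$, with equality at $z_2$. Hence $\xi_2\in\partial^F\Theta_2(\cdot,r)(z_2)$, and (B2) applies. The other case is symmetric. With $c$ the smaller of the two constants, we get

$$
\max\{\operatorname{dist}_{K_1}(\xi_1),\operatorname{dist}_{K_2}(\xi_2)\}\ge c. \tag{3}
$$

As $\eta\downarrow0$, $f_\eta\to f$ uniformly near $0$. By Lemma 2.1(a), (3) holds for all regular subgradients of $f$ near $0$, and therefore on $\partial f(0)$. □

**Lemma 2.3** *Let $K\supset S$ be a closed cone that contains none of $M,B_G,B_H$, and let $\rho(x,y):=|\min\{x,y\}|$. Then $(\Omega,K,\rho)$ has a piecewise linear barrier.*

*Proof* The cone $K$ misses $(-1,0)$ or $(0,-1)$, and by symmetry we assume the former. Being closed, it misses $\{(-1,-s)\mid0\le s\le\delta\}$ for some $\delta>0$. Since $B_G\not\subset K$, it also misses some $(a,-b)$ with $a\ge0$ and $b>0$. Choose $\sigma>\max\{a,b/\delta\}$ and $\tau>1+7\sigma/(\sigma\delta-b)$. Let $\Theta:=\min\{\theta_1,\theta_2\}$, where

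$$
\theta_1:=ax+b(\tau r-y)^+,\qquad \theta_2:=\sigma\big[\delta(\tau r-y)^++|x-2r|-5r\big].
$$

Condition (B1) is clear. By homogeneity it suffices to check (B2) for $r=1$. Let $\rho(x,y)\le1$.

If $y\ge\tau$, then $|x|\le1$ and $\theta_2\le-2\sigma<-a\le\theta_1$. Thus $\theta_1$ attains the minimum only where $y<\tau$. There its gradient in $(x,y)$ is $(a,-b)$.

If $x\ge2$, then $|y|\le1$ and $\theta_2-\theta_1\ge(\sigma\delta-b)(\tau-1)-7\sigma>0$. Thus $\theta_2$ attains the minimum only where $x<2$. There its subgradients have the form $\sigma(-1,-s)$ with $0\le s\le\delta$.

A regular subgradient of a minimum is a regular subgradient of each function that attains it. So the subgradients in (B2) lie in a fixed compact set disjoint from $K$. □

*Example 2.1* For $K=S_{(0,1)}$ we may take

$$
\Theta(x,y,r)=\min\big\{x+(16r-y)^+,\ 2(16r-y)^++2|x-2r|-10r\big\}.
$$

With $r=\max_{l=1,2}|\min\{x_l,y_l\}|$, the function $f=\Theta(x_1,y_1,r)+\Theta(x_2,y_2,r)-52r$ equals $x_1+x_2$ on $\Omega^2$. The origin is a global minimizer and satisfies MPEC-LICQ. By Theorem 2.1, $\partial f(0)$ meets both $K\times M$ and $M\times K$. By Lemma 2.2, it misses $K\times K$.

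We can now list all valid pairwise sign conditions.

**Theorem 2.2** *For closed cones $\mathbf K=(K_1,\dots,K_m)$ in $\mathbb R^2$, the following are equivalent:*

(a) *For every (MPEC) with $m$ pairs, $\mathcal X=\mathbb R^n$ and $h,g\in C^1$, every local minimizer that satisfies MPEC-LICQ is $\mathbf K$-stationary.*

(b) *For every continuous piecewise linear $f$ that has a local minimum on $\Omega^m$ at $0$, the set $\partial f(0)$ meets $K_1\times\dots\times K_m$.*

(c) *Each $K_l$ contains a cone $S_e$, with $e$ depending on $l$, and all but at most one of the $K_l$ contain $M$, $B_G$ or $B_H$.*

*Proof* Statement (b) is a special case of (a).

Assume (b). Linear functions of the $l$th pair with nonnegative coefficients show that $S\subset K_l$. The subdifferential of $-\min\{x_l,y_l\}$ at the origin is the segment from $(-1,0)$ to $(0,-1)$, so $K_l$ contains some $S_e$. If two of the cones contained none of $M,B_G,B_H$, then Lemmas 2.2 and 2.3 would give a piecewise linear function of these two pairs that violates (b). Hence (c) holds.

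Assume (c), and let $x^*$ be as in (a). For each biactive $l$ with $K_l\supset B_G$, replace the pair by $G_l\ge0$, $H_l=0$. For each remaining biactive $l$ with $K_l\supset B_H$, replace it by $G_l=0$, $H_l\ge0$. The point $x^*$ is still a local minimizer, and the multipliers of a replaced pair lie in the corresponding half-plane. At most one remaining biactive pair has $K_l\not\supset M$. Apply Theorem 2.1 to that pair, or [4, Theorem 2.1] if there is none. MPEC-LICQ excludes $\alpha=0$, and (a) follows. □

## 3 Multiplier Cones of Closed Sets

The cones $M,B_G,B_H$ are the negatives of the limiting normal cones at the origin to $\Omega$ and to its two half-axes. We now show that this description extends to every closed set.

**Definition 3.1** Let $C\subset\mathbb R^d$ be closed, let $\bar x\in C$, and let $K\subset\mathbb R^d$ be a closed cone.

(a) $K$ is a *multiplier cone* for $C$ at $\bar x$ iff $\partial f(\bar x)\cap K\ne\emptyset$ for every $f$ that is Lipschitz near $\bar x$ and has a local minimum on $C$ at $\bar x$.

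(b) $K$ is *product-stable* for $C$ at $\bar x$ iff $K^s$ is a multiplier cone for $C^s$ at $(\bar x,\dots,\bar x)$ for every $s\ge1$.

(c) A *$K$-set* is a nonempty closed set $A$ with $-\mathcal N_A^F(a)\subset K$ for all $a\in A$.

(d) A *tangent set* of $C$ at $\bar x$ is a limit of sets $(C-\bar x)/t_k$ with $t_k\downarrow0$.

Since $K$ is closed, a $K$-set also satisfies $-\mathcal N_A(a)\subset K$. Positive multiples of $K$-sets are $K$-sets. So are their nonempty limits, by Lemma 2.1(b).

We use the following facts from [11, Chap. 4]. Every sequence of sets that meet a fixed bounded set has a subsequence with a nonempty limit. Convergence to a nonempty closed set is equivalent to locally uniform convergence of the distance functions. The closed sets containing $0$ form a compact metrizable space, in which missing a given compact set is an open condition. In particular, the family $\mathcal T$ of tangent sets is nonempty, compact and invariant under positive scaling.

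In the next two results we take $\bar x=0$ and assume that

$$
\text{no } T\in\mathcal T \text{ contains a } K\text{-set}. \tag{4}
$$

Let $\mathcal A$ be the family of closed sets $A$ such that $0\in A\subset T$ for some $T\in\mathcal T$ and $-\mathcal N_A^F(a)\subset K$ for all $a\in A\setminus\{0\}$. It contains $\{0\}$.

**Lemma 3.1** *Under (4), there are finitely many unit vectors $v_i\notin K$ with the following property. Put $\varepsilon_i:=\operatorname{dist}_K(v_i)/5$. For every $A\in\mathcal A$ there is an $i$ such that*

$$
\langle v_i,z\rangle+\varepsilon_i\|z\|\ge0\qquad\text{for all } z\in A. \tag{5}
$$

*Proof* The family $\mathcal A$ is invariant under positive scaling. It is compact by Lemma 2.1(b) and the compactness of $\mathcal T$.

By (4), each $A\in\mathcal A$ has a unit vector $v\notin K$ with $-v\in\mathcal N^F_A(0)$. Put $\varepsilon:=\operatorname{dist}_K(v)/5$. For small $\delta>0$, the set $A$ misses the compact set

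$$
\{z\mid\|z\|=\delta,\ \langle v,z\rangle+\varepsilon\|z\|\le0\}.
$$

By compactness, finitely many triples $(v_i,\varepsilon_i,\delta_i)$ serve all of $\mathcal A$.

Fix $A\in\mathcal A$ and apply this to the sets $A/k$, $k\in\mathbb N$. For some $i$ and infinitely many $k$, the function in (5) is positive on $A\cap\{\|z\|=k\delta_i\}$. Suppose that its minimum on $A\cap\{\|z\|\le k\delta_i\}$ is negative. Then it is attained at a point $a$ with $0<\|a\|<k\delta_i$, and so $v_i+\varepsilon_ia/\|a\|\in K$. This contradicts the definition of $\varepsilon_i$. Letting $k\to\infty$ gives (5). □

**Proposition 3.1** *Under (4), $(C,K,\operatorname{dist}_C)$ has a barrier.*

*Proof* Write $w=(z,r)$ and put

$$
E:=\{w\mid\operatorname{dist}_C(z)\le r\},\qquad \mathcal D:=\{2^{-k}\mid k\in\mathbb N\}.
$$

Step 1. We remove from $E$ points at which it has forbidden normals. Call $\kappa\in C^1(\mathbb R^{d+1})$ a *cap* iff $\kappa=1$ outside a compact subset of $\mathbb R^{d+1}\setminus\{0\}$. By separability, there are caps $\kappa_1,\kappa_2,\dots$ such that every cap is the limit of a subsequence, uniformly in values and gradients. The sets

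$$
Y_j:=\{w\mid\kappa_j(w)\le0,\ \operatorname{dist}_K(\nabla_z\kappa_j(w))\le1/j\}
$$

are compact. Starting from $R_0:=E$, define

$$
\begin{aligned}
\mathcal D_j&:=\{t\in\mathcal D\mid tY_j\cap R_{j-1}=\emptyset\},\\
R_j&:=\{w\in R_{j-1}\mid\kappa_j(w/t)\ge-1\ \text{for all } t\in\mathcal D_j\}.
\end{aligned}
$$

The sets $R_j$ are closed and decreasing, and they contain $0$.

Step 2. Let $t_k\to0$ in $\mathcal D$. After passing to a diagonal subsequence, $C/t_k\to T$ and $R_j/t_k\to R_j^\infty$ for every $j$. Put $R^\infty:=\bigcap_jR_j^\infty$. We claim that

$$
R^\infty=A\times\{0\}\quad\text{for some } A\in\mathcal A. \tag{6}
$$

We first prove that

$$
\bar w\in R^\infty\setminus\{0\},\quad-(\xi,\sigma)\in\mathcal N^F_{R^\infty}(\bar w)\quad\Longrightarrow\quad\xi\in K. \tag{7}
$$

Suppose that $\xi\notin K$. By [11, Theorem 6.11], there is a $C^1$ function $\varphi$ with $\varphi(\bar w)=0$, $\nabla\varphi(\bar w)=(\xi,\sigma)$ and $\varphi>0$ on $R^\infty\setminus\{\bar w\}$. Take a closed ball $V\not\ni0$ around $\bar w$ on which $\nabla_z\varphi\notin K$. Take a smooth function $0\le\chi\le1$ that is supported in $V$ and equals $1$ on an open ball $V'\ni\bar w$. Choose $b>0$ with $b\varphi\ge3$ on $(R^\infty\cap V)\setminus V'$. Then

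$$
\kappa:=1+\chi\,(b\varphi-3)
$$

is a cap with $\kappa(\bar w)=-2$. No point of $R^\infty$ satisfies both $\kappa\le0$ and $\nabla_z\kappa\in K$.

Consider a subsequence $\kappa_j\to\kappa$. For its large indices we have $\kappa_j(\bar w)<-1$ and $Y_j\subset V$. We also have $Y_j\cap R^\infty_{j-1}=\emptyset$. Otherwise, points of these intersections would accumulate at a point of $R^\infty$ with $\kappa\le0$ and $\nabla_z\kappa\in K$.

Fix such a $j$. Since $Y_j$ is compact, $t_k\in\mathcal D_j$ for large $k$. Hence $R_j/t_k$ misses the open neighborhood $\{\kappa_j<-1\}$ of $\bar w$. This contradicts $\bar w\in R_j^\infty$ and proves (7).

Next, $R^\infty\subset\{\operatorname{dist}_T(z)\le r\}$. Suppose that a slice $A':=\{z\mid(z,\bar r)\in R^\infty\}$ with $\bar r>0$ is nonempty. Let $-\xi\in\mathcal N^F_{A'}(a)$. Choose $\varphi\in C^1$ with $\nabla\varphi(a)=\xi$ whose unique minimizer on $A'$ is $a$. Minimize $\varphi(z)+k(r-\bar r)^2$ over the points of $R^\infty$ in a closed ball around $(a,\bar r)$. The minimizers $(z_k,r_k)$ converge to $(a,\bar r)$, so (7) gives $\nabla\varphi(z_k)\in K$ for large $k$. Thus $\xi\in K$, and $A'$ is a $K$-set.

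Along a subsequence, $A'/k$ converges to a $K$-set and $T/k$ converges to a member of $\mathcal T$. The first limit is contained in the second, because $\operatorname{dist}_T\le\bar r$ on $A'$. This contradicts (4). Hence $R^\infty\subset T\times\{0\}$, and (7) yields (6).

Step 3. We show that finitely many removals suffice. With the notation of Lemma 3.1, put

$$
\varepsilon:=\min_i\varepsilon_i,\qquad P_i(w):=\langle v_i,z\rangle+3\varepsilon_i\|w\|.
$$

Since $\varepsilon_i\le1/5$, we have $|P_i(w)|\le2\|w\|$. Choose $\beta>2$ with $\varepsilon\beta^{\varepsilon/2}>3$. We claim that there is a $J\ge1$ such that each $t\in\mathcal D$ with $t\le2^{-J}$ has an index $i(t)$ satisfying

$$
P_{i(t)}(w)>\varepsilon\|w\|\qquad\text{for all } w\in R_J \text{ with } t/\beta\le\|w\|\le\beta t. \tag{8}
$$

If not, there are $t_k\le2^{-k}$ in $\mathcal D$ such that $R_k/t_k$ meets every one of the compact sets

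$$
Z_i:=\{w\mid1/\beta\le\|w\|\le\beta,\ P_i(w)\le\varepsilon\|w\|\}.
$$

Apply Step 2 to this sequence. Since $R_k\subset R_j$ for $k\ge j$, each $R_j^\infty$ meets each $Z_i$, and hence so does $R^\infty$. But (5) and (6) give an $i$ with $P_i(w)\ge2\varepsilon_i\|w\|$ on $R^\infty$. This contradiction proves (8).

Step 4. We construct the barrier from two functions. Put $\Lambda_J:=1$ and $\Lambda_{j-1}:=\Lambda_j(1+\max|\kappa_j|)$ for $j=J,\dots,2$. Define

$$
\psi(w):=\min\Big\{1,\ \inf\{\Lambda_j\kappa_j(w/t)\mid1\le j\le J,\ t\in\mathcal D_j\}\Big\}.
$$

The function $\psi$ is bounded. Near any $w\ne0$, all but finitely many of its terms are constants not smaller than $1$. By the definition of $R_j$, we have $\psi<-\Lambda_j$ on $E\setminus R_j$ for $1\le j\le J$. In particular,

$$
\psi<-1\quad\text{on } E\setminus R_J. \tag{9}
$$

Suppose that $w\in E$ and $\psi(w)=\Lambda_j\kappa_j(w/t)\le0$ with $t\in\mathcal D_j$. Then $w\in R_{j-1}$. This is trivial for $j=1$, and for $j\ge2$ it follows from $\psi(w)>-\Lambda_{j-1}$. Therefore $w/t\notin Y_j$, which gives

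$$
\operatorname{dist}_K(\nabla_z\kappa_j(w/t))>1/J. \tag{10}
$$

For the second function, let $\omega(s):=(s+1/s)^{\varepsilon/2}$. Then $\omega\ge1$ and $|s\omega'(s)|\le\varepsilon\omega(s)/2$. For $0<\|w\|<2^{-J}$ put

$$
\Pi(w):=\inf_{t\in\mathcal D,\ t\le2^{-J}}\ \omega(\|w\|/t)\max\{P_{i(t)}(w),\varepsilon\|w\|\}.
$$

Choosing $t$ with $1\le\|w\|/t<2$ gives the upper estimate in

$$
\varepsilon\|w\|\le\Pi(w)\le3\|w\|. \tag{11}
$$

By the choice of $\beta$, the terms with $\|w\|/t\notin[1/\beta,\beta]$ exceed $3\|w\|$. So the infimum is locally a finite minimum, and it is attained only when $t/\beta\le\|w\|\le\beta t$.

Choose $c_0>0$ such that $\kappa_1,\dots,\kappa_J$ equal $1$ on the ball of radius $c_0$ around $0$. Choose $\Lambda\ge2J/c_0$ with $4\exp(-\Lambda)\le\varepsilon$. Define $\Theta(0):=0$ and

$$
\Theta(w):=\min\big\{4\|w\|\exp(\Lambda\psi(w)),\ \Pi(w)\big\}. \tag{12}
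$$

Then $0\le\Theta(w)\le3\|w\|$, which gives (B1). Away from $0$, $\Theta$ is locally built from finitely many $C^1$ functions by minima and maxima. Their gradients are bounded independently of $w$ and $t$. Indeed, $\|w/t\|\,\|\nabla\kappa_j(w/t)\|$ is bounded, and in $\Pi$ only ratios $\|w\|/t$ in a fixed compact subinterval of $(0,\infty)$ matter. Hence $\Theta$ is Lipschitz near $0$.

Step 5. We verify (B2). Let $w\in E$ with $0<\|w\|<2^{-J}$. If a $C^1$ function $\varphi$ satisfies $\Theta\le\varphi$ near $w$ with equality at $w$, then $\partial^F\Theta(\cdot,r)(z)\subset\{\nabla_z\varphi(w)\}$. It suffices to find such a $\varphi$ whose partial gradient stays uniformly away from $K$.

Suppose that the first term attains the minimum in (12). By (11), $\psi(w)<0$. Thus $\psi(w)=\Lambda_j\kappa_j(w/t)$ for some $j$ and $t\in\mathcal D_j$, and $\|w\|/t\ge c_0$. For $\varphi:=4\|\cdot\|\exp(\Lambda\Lambda_j\kappa_j(\cdot/t))$ we have

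$$
\nabla_z\varphi(w)=4\exp(\Lambda\psi(w))\Big[\frac z{\|w\|}+\Lambda\Lambda_j\frac{\|w\|}t\nabla_z\kappa_j(w/t)\Big].
$$

By (10), the bracket has distance at least $\Lambda c_0/J-1\ge1$ from $K$. Hence $\operatorname{dist}_K(\nabla_z\varphi(w))\ge4\exp(\Lambda\inf\psi)>0$.

Otherwise $4\exp(\Lambda\psi(w))>\varepsilon$ by (11). Then $\psi(w)>-1$, and $w\in R_J$ by (9). Let $t$ attain $\Pi(w)$, and put $i:=i(t)$ and $s:=\|w\|/t$. By (8), we may take $\varphi:=\omega(\|\cdot\|/t)P_i$. Then

$$
\nabla_z\varphi(w)=\omega(s)\Big[v_i+\Big(3\varepsilon_i+\frac{s\omega'(s)}{\omega(s)}\,\frac{P_i(w)}{\|w\|}\Big)\frac z{\|w\|}\Big].
$$

Its distance from $K$ is at least $5\varepsilon_i-3\varepsilon_i-\varepsilon\ge\varepsilon$. This proves (B2). □

We now state the main theorem. It places no regularity assumption on the set.

**Theorem 3.1** *Let $C\subset\mathbb R^d$ be closed, let $\bar x\in C$, and let $K\subset\mathbb R^d$ be a closed cone. The following are equivalent:*

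(a) *$K$ is product-stable for $C$ at $\bar x$.*

(b) *$K\times K$ is a multiplier cone for $C\times C$ at $(\bar x,\bar x)$.*

(c) *Some tangent set of $C$ at $\bar x$ contains a $K$-set.*

*If $C$ has only one tangent set $T$ at $\bar x$, these are also equivalent to:*

(d) *$-\mathcal N_A(0)\subset K$ for some closed cone $A\subset T$.*

*Moreover, if a product $K_1\times\dots\times K_s$ of closed cones is a multiplier cone for a product $C_1\times\dots\times C_s$ of closed sets at a point, then at most one factor violates (c).*

*Proof* Let $\bar x=0$. Clearly (a) implies (b). If two factors violate (c), then both have barriers by Proposition 3.1. Lemma 2.2 gives an objective, depending on these two blocks only, whose subdifferential misses the product cone. This proves the last assertion and shows that (b) implies (c).

Assume (c), with $C/t_k\to T$ and a $K$-set $A\subset T$. Let $f$ be Lipschitz near $0$ and have a local minimum on $C^s$ there. Along a subsequence, $(f(t_k\cdot)-f(0))/t_k$ converges locally uniformly to a Lipschitz function $\tilde f$, and $\tilde f\ge0$ on $T^s$. By Lemma 2.1(a), $\partial\tilde f(x)\subset\partial f(0)$ for all $x$.

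For $\eta>0$, the function $\tilde f+\eta\sqrt{1+\|\cdot\|^2}$ attains its minimum on $A^s$ at some point $a$. The Mordukhovich multiplier rule and the product formula for normals [11, Theorem 8.15 and Proposition 6.41] give a vector in $\partial\tilde f(a)$ within distance $\eta$ of $-\mathcal N_{A^s}(a)\subset K^s$. Since $\partial f(0)$ is compact and $K$ is closed, letting $\eta\downarrow0$ proves (a).

Finally, suppose that $T$ is the only tangent set. Then $T$ is a cone. Every regular normal to a closed cone $A$ lies in $\mathcal N_A(0)$, so (d) implies (c). Conversely, let $A'\subset T$ be a $K$-set. Finite unions of positive rational multiples of $A'$ are $K$-sets. The closed cone $A\subset T$ generated by $A'$ is a limit of such unions. Hence $A$ is a $K$-set, and (d) holds. □

*Remark 3.1* The tangent set is unique, and equals the tangent cone, when $C-\bar x$ is a cone or $C$ is semialgebraic. In the latter case, $\operatorname{dist}_C(\bar x+tv)/t$ is a bounded semialgebraic function of $t>0$, so it converges as $t\downarrow0$. The closed cones contained in $\Omega$ are $\{0\}$, the two half-axes and $\Omega$. Thus (d) recovers the three cones in Theorem 2.2.

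## 4 Coupled Conditions and Constraint Qualifications

Theorem 2.2 concerns conditions imposed pair by pair. Theorem 3.1 also covers conditions that couple the pairs, as well as general equilibrium constraints. For a nonempty closed convex set $Q\subset\mathbb R^m$, let

$$
\Omega_Q:=\{(x,y)\mid x\in Q,\ -y\in\mathcal N_Q(x)\}.
$$

We say that a closed cone $K\subset\mathbb R^m\times\mathbb R^m$ is *of Clarke type* iff $\langle\gamma,\nu\rangle\ge0$ for all $(\gamma,\nu)\in K$. For $Q=\mathbb R^m_+$, this requirement follows from the C-stationary sign conditions $\gamma_l\nu_l\ge0$.

**Corollary 4.1** *Suppose that $\Omega_Q$ has only one tangent set $T$ at $\bar z\in\Omega_Q$, as is the case when $Q$ is semialgebraic. Then $-\mathcal N_T(0)$ is the smallest cone of Clarke type that is product-stable for $\Omega_Q$ at $\bar z$.*

*Proof* The cone $-\mathcal N_T(0)$ is product-stable by Theorem 3.1. It is contained in $-\mathcal N_{\Omega_Q}(\bar z)$ by Lemma 2.1(b). The latter is of Clarke type, because the coderivative of a maximal monotone mapping is positive semidefinite [18, Theorem 2.1].

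Let $K$ be product-stable and of Clarke type. By Theorem 3.1, $T$ contains a $K$-set $A$. The monotonicity of $\mathcal N_Q$ gives Minty's inequality

$$
\|(x-x')-(y-y')\|^2\ge\|x-x'\|^2+\|y-y'\|^2 \tag{13}
$$

for any two points of $\Omega_Q$, and hence for any two points of $T$.

Fix $(x',y')\in T$. By (13), its left-hand side attains a minimum over $(x,y)\in A$. The gradient at a minimizer is $2(u,-u)$ with $u=(x-x')-(y-y')$, and it belongs to $K$. Since $K$ is of Clarke type, $u=0$. Then (13) gives $(x',y')=(x,y)\in A$. Thus $A=T$ and $-\mathcal N_T(0)\subset K$. □

For $Q=\mathbb R^m_+$ and $\bar z=0$, this cone is $M^m$, up to the order of the coordinates. For the semidefinite and second-order cones, the corollary singles out the limiting normal cone to the tangent cone, which is the object used for smooth problems in [8, 9].

We turn to constraint qualifications. Let $\mathcal X=\mathbb R^n$ and $h,g\in C^1$. Let $\mathcal C$ be the feasible set of (MPEC), and let $x^*\in\mathcal C$. Denote by $K_M$ the set of vectors

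$$
-\sum_i\lambda_i\nabla h_i(x^*)-\sum_j\mu_j\nabla g_j(x^*)+\sum_l\big[\gamma_l\nabla G_l(x^*)+\nu_l\nabla H_l(x^*)\big]
$$

whose multipliers satisfy (ii) and (iii) with all $K_l=M$. This is a finite union of polyhedral cones, so it is closed. M-stationarity means that $\partial f(x^*)\cap K_M\ne\emptyset$. The *duplicate* of the system imposes the same constraints on each of two independent vectors, and is considered at $(x^*,x^*)$.

**Corollary 4.2** *For systems with $\mathcal X=\mathbb R^n$ and $C^1$ constraint functions, the condition*

$$
\text{some tangent set of }\mathcal C\text{ at }x^*\text{ contains a }K_M\text{-set} \tag{14}
$$

*guarantees M-stationarity of $x^*$ for every locally Lipschitz objective of which $x^*$ is a local minimizer on $\mathcal C$, and it is inherited by the duplicate system. Every condition with these two properties implies (14).*

*Proof* The duplicate has feasible set $\mathcal C\times\mathcal C$ and cone $K_M\times K_M$. If $A$ is a $K_M$-set in a tangent set $T$, then $A\times A$ is a $(K_M\times K_M)$-set in the tangent set $T\times T$. So (14) is inherited. The other two assertions are the implications (c) $\Rightarrow$ (a) and (b) $\Rightarrow$ (c) of Theorem 3.1. □

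MPEC-LICQ and the existence of a local error bound are both inherited under duplication. The validity of the multiplier rule itself is not, as the last example shows.

*Example 4.1* Let $\theta\ge0$ be a smooth function on $\mathbb R$ with zero set $\{0\}\cup\{2^{-k}\mid k\in\mathbb N\}$. Consider the constraints $(x,y)\in\Omega$ and $\theta(x+y)=0$ at the origin. Since $\theta'(0)=0$, we have $K_M=M$.

Let the origin be a local minimizer of a Lipschitz function $f$. For large $k$, minimize $f$ over the triangle with the feasible vertices $0$, $(2^{-k},0)$ and $(0,4^{-k})$. If the origin is a minimizer for some $k$, then $\partial f(0)$ meets $S$. Otherwise no vertex is a minimizer, so at a minimizer $f$ has a subgradient in $S\cup\mathbb R_+(-2^{-k},-1)$. Passing to the limit shows that $\partial f(0)$ meets $M$. Thus M-stationarity holds for every Lipschitz objective.

On the other hand, every tangent set of the feasible set is a proper subset of $\Omega$. By the proof of Corollary 4.1, the only $M$-set in $\Omega$ is $\Omega$ itself. Hence (14) fails, and for some Lipschitz objective the origin is a local minimizer of the duplicate system that is not M-stationary.

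## 5 Conclusions

For MPECs with Lipschitz objectives, we have classified the pairwise sign conditions given by closed cones that are necessary under MPEC-LICQ. The M-stationary condition can be improved at one biactive pair, also in its enhanced form, but not at two simultaneously. For an arbitrary closed set in finite dimensions, we have characterized the closed cones whose multiplier rule holds on two copies of the set, and shown that the rule then holds on any number of copies. All results refer to the limiting subdifferential and to conditions on a single multiplier vector. Multiplier cones that are not product-stable have been described only for pairwise conditions on $\Omega^m$.
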